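# Tight Bounds for Weighted Low Rank Approximation with Few Distinct Columns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In weighted low rank approximation we are given $n\times n$ matrices $A$ and $W$, and look for a matrix $\hat A$ of rank at most $k$ that minimizes $\sum_{i,j}W_{i,j}^2(A_{i,j}-\hat A_{i,j})^2$. Suppose that the entries are polynomially bounded integers and that $W$ has $r$ distinct columns. For constant $\varepsilon$, Razenshteyn, Song and Woodruff found a $(1+\varepsilon)$-approximation in time $2^{\tilde O(r^2k^2)}\mathrm{poly}(n)$. They lowered the exponent to $\tilde O(rk^2)$ when $W$ also has $r$ distinct rows, and proved a conditional lower bound of $2^{\tilde\Omega(r)}$.

We determine the exponent up to a constant factor. Under the Exponential Time Hypothesis, for constant $\varepsilon$ and for $r$ and $k$ above an absolute constant, the optimal running time is

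$$\binom{r+k}{k}^{\Theta(rk^2)}\cdot\mathrm{poly}(n).$$

In particular, the second factor of $r$ in the exponent $r^2k^2$ is necessary when $r\le k$. The lower bound holds for approximation factors up to a small fixed power of $\binom{r+k}{k}$. For $C\log k\le r\le k$, with $C$ an absolute constant, time $2^{\Omega(r^2k^2)}$ is needed even when all weights are 0 or 1. When $k$ is much smaller than $r$ the earlier exponent can be improved, and we give a deterministic algorithm that meets the lower bound.

**Keywords:** weighted low rank approximation, missing data, Exponential Time Hypothesis, semi-algebraic sets

## 1. INTRODUCTION

When the entries of a data matrix are measured with different precision, or some are not measured at all, a low rank fit should not treat them equally [18]. This leads to the weighted problem: given $n\times n$ matrices $A$ and $W$, with $W$ non-negative, compute or approximate

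$$\mathrm{OPT}=\inf_{U\in\mathbb R^{n\times k},\,V\in\mathbb R^{k\times n}}\|W\circ(UV-A)\|_F^2,$$

where $\circ$ is the entrywise product. The problem is NP-hard already for $k=1$ [11]. Matrix completion, in which the weights are 0 or 1, is hard as well [16, 12, 6]. These results allow $W$ to be arbitrary.

Razenshteyn, Song and Woodruff [17] parameterized the problem by the structure of $W$. One of their parameters is the number $r$ of distinct columns of $W$. It is small when, for example, the items in a ratings matrix fall into a few categories and every user has a separate noise level for each category. The number of distinct rows is then unrestricted. For polynomially bounded integer entries and solutions of bounded norm, they gave a $(1+\varepsilon)$-approximation in time $2^{\tilde O(r^2k^2/\varepsilon)}\mathrm{poly}(n)$. If $W$ also has only $r$ distinct rows, their exponent drops to $\tilde O(rk^2/\varepsilon)$. Their lower bound is $2^{\tilde\Omega(r)}$, for a small constant $\varepsilon$, under an exponential time hypothesis for random 4-SAT.

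Later work has added regularization [1], relaxed the rank of the output [15, 20], and improved the dependence on $n$ for inputs with few distinct rows and columns [14]. Woodruff and Yasuda [20] also prove communication lower bounds. For the original problem with $r$ distinct columns, we know of no published improvement to either exponent in [17]. This leaves two questions.

- *Is the exponent $r^2k^2$ inherent, or does its second factor of $r$ come from the algorithm?*
- *For constant $k$, is the right exponent close to $r$ or to $r^2$?*

### 1.1 Our Results

As in [17, Section 8], the entries of $A$ and $W$ are integers of absolute value at most $\Delta=\mathrm{poly}(n)$. Put

$$\Phi=\binom{r+k}{k},\qquad \Phi_0=\min(2^r,\Phi).$$

Our lower bounds use a worst-case assumption.

ASSUMPTION 1.1. *(Exponential Time Hypothesis [13]) For some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$.*

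Our reductions are deterministic, so the deterministic form of the hypothesis suffices against deterministic algorithms.

With two parameters, we have to say how they grow. A *regime* is an infinite sequence of distinct pairs $(r_t,k_t)$, computable in time $\mathrm{poly}(t)$, in which each coordinate is non-decreasing and at most doubles at each step. Examples are $r$ fixed, $k$ fixed, and $r=k$. In the lower bounds, a $\kappa$-approximation may be any number between $\mathrm{OPT}$ and $\kappa\cdot\mathrm{OPT}+1$. An algorithm that returns a factorization supplies such a number through its cost. Throughout, $C$ is a sufficiently large absolute constant.

THEOREM 1.2. *(Hardness for Distinct Columns) Fix any regime with $r,k\ge C$. Under Assumption 1.1, no algorithm computes a $\Phi^{1/1000}$-approximation in time $\Phi^{o(rk^2)}\mathrm{poly}(n)$ for all instances in this regime whose weight matrix has at most $r$ distinct columns.*

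THEOREM 1.3. *(Hardness for Missing Data) Fix any regime with $k\ge C$ and $r\ge C\log_2k$. Under Assumption 1.1, no algorithm computes a $\Phi_0^{1/1000}$-approximation in time $\Phi_0^{o(rk^2)}\mathrm{poly}(n)$ for all instances in this regime whose weight matrix has entries in $\{0,1\}$ and at most $r$ distinct columns.*

Both bounds are attained for constant $\varepsilon$.

THEOREM 1.4. *(Matching Algorithm) Let $r,k\ge1$ and $0<\varepsilon<1/2$, and let $W$ have at most $r$ distinct columns. A deterministic algorithm running in time $(\Phi/\varepsilon)^{O(rk^2/\varepsilon)}\mathrm{poly}(n)$ computes $\Lambda$ with $\mathrm{OPT}\le\Lambda\le(1+\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}>0$, it also returns rational $U,V$ of cost at most $\Lambda$. If all weights are 0 or 1 and $r\ge\log_2k$, then $\Phi$ may be replaced by $\Phi_0$.*

Thus, for constant $\varepsilon$ and $r,k\ge C$, the optimal running time under Assumption 1.1 is $2^{\Theta(E)}\mathrm{poly}(n)$, where

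$$E=\begin{cases}r^2k^2\log(2k/r)&\text{if } r\le k,\\ rk^3\log(2r/k)&\text{if } r\ge k.\end{cases}$$

This answers both questions. For $r\le k$, the exponent of [17] is optimal up to logarithmic factors. For fixed $k\ge C$, the right exponent is $r\log r$.

We do not settle the dependence on $\varepsilon$, or the exact exponent when $r$ or $k$ is below $C$. Our algorithm also does not retain the near input-sparsity dependence on $n$ achieved in [17].

### 1.2 Other Results

In our satisfiable instances the cheap solution has polynomially bounded entries, so the lower bounds also hold under the norm restriction of [17]. They therefore separate the two settings of that paper. For $r=k$, restricting both the rows and the columns of $W$ allows exponent $\tilde O(k^3)$, while restricting only the columns requires exponent $\Omega(k^4)$.

Zero weights are not essential. Theorem 1.2 holds for strictly positive weights, and Theorem 1.3 holds for weights taking two positive values (Remark 5.4).

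### 1.3 Our Techniques

From here on we transpose the problem, so that $W$ has $r$ distinct *rows*. The rows of $U$ then fall into $r$ classes. Each column of $A$ poses a regression problem in $k$ unknowns and chooses a weight for each class.

**Costs with Poles.** We keep $\Theta(rk^2)$ entries of $U$ free and pin down the rest. To reach the exponent $rk^2\log\Phi$, each free entry must carry $\Omega(\log\Phi)$ bits of a solution to a hard problem. We build columns whose cost is essentially proportional to

$$\frac{1}{(x_e+y_f-\alpha)^2},$$

where $x_e,y_f$ are free entries and $\alpha$ is an integer. Such a column enforces $(x_e+y_f-\alpha)z=1$ and charges for $z^2$. A cheap solution must stay away from all the corresponding hyperplanes. Finding one is hard, in the same spirit as deciding whether boxes cover a cube [5].

**Spelling a Number with Weights.** For fixed $U$, the entries of $A$ affect only the right-hand sides of the regressions, so they cannot move a pole. The number $\alpha$ has to be specified by the weights. Suppose that one class says $o_b=0$ and another says $o_b=2^bz$. By switching on one class from each of $d$ such pairs, a column obtains $\sum_bo_b=\alpha z$ for any $d$-bit number $\alpha$. This uses $O(d)$ classes and $O(d)$ unknowns, and it is the source of the second factor of $r$. A lookup gadget improves the range of $\alpha$ to $\Phi^{\Omega(1)}$. The same gadget lets a column read any one of the $\Theta(k^2)$ free entries in a class.

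**Counting Denominators.** The algorithm rests on a converse to this construction. The denominator of every regression cost is a non-negative combination of at most $\Phi$ fixed polynomials, which are mixed discriminants. Once their ratios are known approximately, the objective is close to a rational function of degree $O(k\Phi)$.

Several ingredients are standard. Grouping variables to obtain a large domain is the method of [7]. Simulating arithmetic by linear algebra goes back to [19] and is used for rank problems in [4]. Large weights act as constraints in [11]. The work on PCA with outliers in [10] uses a heavy identity block to fix a basis, and also enumerates sign conditions. Our dimension reduction is that of [9, 8].

## 2. PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$. The $i$-th row of a matrix $U$ is $U^i$ and its $j$-th column is $U_j$. The diagonal matrix with diagonal $w$ is $D_w$. Norms without a subscript are Euclidean or spectral. With $\mu=\min(r,k)$ and $M=\max(r,k)$, the usual binomial estimates give

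$$(1+M/\mu)^\mu\le\Phi\le(2eM/\mu)^\mu.\tag{1}$$

Two operations preserve OPT.

- *Scaling.* Let $g_i,g'_j>0$. The instance with entries $\bar A_{i,j}$ and weights $g_ig'_jW_{i,j}$ is equivalent to the instance with entries $g_ig'_j\bar A_{i,j}$ and weights $W_{i,j}$, via $(U,V)\mapsto(D_gU,VD_{g'})$.
- *Padding.* We may append a zero row or column to $A$, with weights copied from an existing row or column. This leaves the number of distinct rows of $W$ unchanged.

Assumption 1.1 implies that 3-colorability of $\nu$-vertex graphs cannot be decided in time $2^{o(\nu)}$ [13]. The next theorem is needed only for the algorithm.

THEOREM 2.1 ([2]; see also [3]). *Let $\mathcal P$ consist of at most $s$ polynomials in $l$ variables, of degree at most $D$ and with $b$-bit integer coefficients, where $s,D\ge2$. Let $S$ be the set on which they are all positive. In time $(sD)^{O(l)}\mathrm{poly}(b)$ one can:*

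*(a) list the sign vectors that $\mathcal P$ takes on $\mathbb R^l$;*

*(b) decide whether $S$ is empty and, if it is not, find a rational point in it;*

*(c) describe the projection of $S$ onto one coordinate by sign conditions on univariate integer polynomials.*

For the rational point in (b), see Theorem 4.1.2 of [2] and its proof.

**Parameters of the Reduction.** We prove Theorems 1.2 and 1.3 together. In the *general case*, $r,k\ge C$, and we put $\Psi=\Phi$ and $L=k$. In the *binary case*, we also have $r\ge C\log_2k$, and we put $\Psi=\Phi_0$ and $L=1$. Let $Q$ be the largest power of three that is at most $\Psi^{1/1000}$, and set

$$R=Q^{11},\qquad K=Q^{15}.$$

For large $C$ we have $\Phi\ge\binom{M+C}{C}\ge(1+M/C)^C\ge(3M^3)^{1000}$. In the binary case we also have $2^r\ge(3rk^2)^{1000}$. Hence, in both cases,

$$Q\ge rk^2\ge C^3.\tag{2}$$

## 3. AVOIDING HYPERPLANES

Let $2\le N\le Q$. A *test* is a triple $\tau=(e,f,\alpha)$, where $e,f\in[N]$ and $\alpha$ is an integer with $|\alpha|\le2R$. For $x,y\in\mathbb R^N$ we put

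$$\ell_\tau(x,y)=x_e+y_f-\alpha.$$

There are at most $Q^{14}$ tests.

LEMMA 3.1. *Given a graph $G$ with at most $(N-1)\log_3Q$ vertices, one can compute in time $\mathrm{poly}(Q)$ a set $\mathcal T$ of tests such that:*

- *if $G$ is 3-colorable, there are $x,y\in[0,Q^8]^N$ with $|\ell_\tau(x,y)|\ge1$ for all $\tau\in\mathcal T$ and $\sum_{\tau\in\mathcal T}\ell_\tau(x,y)^{-2}\le4Q^{-3}$;*
- *otherwise, for all $x,y\in[-R,R]^N$, some $\tau\in\mathcal T$ has $|\ell_\tau(x,y)|\le1/2$.*

PROOF. After adding isolated vertices, split the vertices into $N-1$ groups of size $\log_3Q$. Number the 3-colorings of each group by $0,\dots,Q-1$. Call a coloring $a$ of group $e$ and a coloring $b$ of group $f$ *compatible* if two conditions hold: $a=b$ in case $e=f$, and $a(u)\ne b(u')$ for every edge $uu'$ with $u$ in group $e$ and $u'$ in group $f$.

The index $N$ serves as an origin. For $e,f<N$ define

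$$S_{e,f}=\{a+Qb: a,b\text{ compatible}\},\qquad S_{N,N}=\{0\},$$
$$S_{e,N}=\{0,1,\dots,Q-1\},\qquad S_{N,f}=\{0,Q,\dots,(Q-1)Q\}.$$

Let $\gamma=Q^5$. The set $\mathcal T$ consists of all tests $(e,f,\alpha)$ such that $|\alpha-4\gamma s|\ge\gamma$ for every $s\in S_{e,f}$.

Suppose that $(a_e)_{e<N}$ is a proper coloring. Take $x_e=4\gamma a_e$ and $y_e=4\gamma Qa_e$ for $e<N$, and $x_N=y_N=0$. Then $x_e+y_f\in4\gamma S_{e,f}$ for all $e,f$. For each pair $(e,f)$, the values $\ell_\tau(x,y)$ of its tests in $\mathcal T$ are distinct integers of absolute value at least $\gamma$. Therefore

$$\sum_{\tau\in\mathcal T}\ell_\tau(x,y)^{-2}\le2N^2\sum_{t\ge\gamma}t^{-2}\le4N^2/\gamma\le4Q^{-3}.$$

Conversely, suppose that $x,y\in[-R,R]^N$ satisfy $|\ell_\tau(x,y)|>1/2$ for all $\tau\in\mathcal T$. If $\alpha$ is an integer nearest to $x_e+y_f$, then $(e,f,\alpha)$ is a test outside $\mathcal T$. So there is $s_{e,f}\in S_{e,f}$ with $|x_e+y_f-4\gamma s_{e,f}|<\gamma$. The identity

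$$(x_e+y_f)+(x_N+y_N)=(x_e+y_N)+(x_N+y_f)$$

shows that the integer $s_{e,f}-s_{e,N}-s_{N,f}$ has absolute value less than 1, so it is zero. Write $s_{e,N}=a_e$ and $s_{N,f}=Qb_f$. By uniqueness of base-$Q$ expansions, $a_e$ and $b_f$ are compatible for all $e,f<N$. Hence $a_e=b_e$ for all $e<N$, and these colorings form a proper coloring of $G$. □

## 4. SWITCHED LINEAR SYSTEMS

A *switched system* is a list of linear equations partitioned into *classes*, in which every equation has a positive integer *level*. A *setting* gives each class an integer threshold between 0 and the largest level. An equation is *active* if its level is at most the threshold of its class. A class whose equations all have level 1 is simply switched on or off, by the threshold 1 or 0.

Our structural result is that one small system can carry out every test.

THEOREM 4.1. *In time $\mathrm{poly}(Q)$ one can construct a number $N=\Theta(rk^2)$ with $2\le N\le Q$, a switched system whose coefficients depend on $x,y\in\mathbb R^N$, and a setting for every test, with the following properties.*

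1. *The system has $k$ unknowns $v\in\mathbb R^k$, one of which is called $z$. It has at most $r-1$ classes, at most $rk$ equations, and levels in $[L]$.*
2. *One class is a single equation of level 1 with right-hand side 1, called the closing equation. It is always active. All other equations are homogeneous.*
3. *Each $x_e$ and each $y_f$ occurs as exactly one coefficient. All other coefficients are fixed integers of absolute value at most $4R$.*
4. *Call a class free if it contains an entry of $x$ or $y$. The equations of a free class have level 1, have entries of $x$ or $y$ in the same positions, and have all other coefficients in $\{0,\pm1\}$. The free classes have at most $8N$ non-zero coefficients in total.*

*Moreover, let $x,y\in[-R,R]^N$, and use the setting of a test $\tau$.*

5. *If $|\ell_\tau(x,y)|\ge1$, the active equations have a solution with $z=1/\ell_\tau(x,y)$ and $\|v\|_\infty\le8R$.*
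6. *If $v$ satisfies every active equation up to an additive error $\eta$, then $|\ell_\tau(x,y)z-1|\le k^2R\eta$.*

The proof assembles several copies of one gadget. Let $X_1,\dots,X_h$ be $m\times m$ matrices with entries of absolute value at most $4R$. A *lookup* for these matrices is a homogeneous switched system in an input $z$ and at most $4m$ further unknowns, one of which is the output $o$. For each address $(a,i,j)\in[h]\times[m]\times[m]$ it must have a setting such that:

- (L1) for every $z$, the active equations have a solution with $o=(X_a)_{i,j}z$ in which all unknowns have absolute value at most $8R|z|$;
- (L2) if the active equations hold up to error $\eta$, then $|o-(X_a)_{i,j}z|\le16m^2R\eta$.

CLAIM 4.2. *If $m=2^t$, there is a lookup with one level and $h+4t$ classes.*

PROOF. We use a binary multiplexer on each side of the matrix. The unknowns are vectors $p^{(b)},q^{(b)}\in\mathbb R^{2^b}$ for $0\le b\le t$, where $p^{(0)}=z$ and $q^{(0)}=o$. For each $b\in[t]$ there are four classes:

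$$p^{(b)}=(p^{(b-1)},0),\qquad p^{(b)}=(0,p^{(b-1)}),$$
$$q^{(b-1)}=\text{first half of }q^{(b)},\qquad q^{(b-1)}=\text{second half of }q^{(b)}.$$

For each $a\in[h]$ there is a class $X_ap^{(t)}-q^{(t)}=0$.

For the address $(a,i,j)$, switch on the class of $X_a$. For each $b$, also switch on one of the first two classes and one of the last two, as dictated by the binary digits of $j-1$ and $i-1$. The active equations then give $p^{(t)}=ze_j$ and $o=q^{(t)}_i$, where $e_j$ is the $j$-th unit vector. This proves (L1).

With errors, $\|p^{(t)}-ze_j\|_\infty\le t\eta$ and $|o-q_i^{(t)}|\le t\eta$. The total error is at most $(4Rmt+1+t)\eta$. Since $t+1\le m$, (L2) follows. □

CLAIM 4.3. *For every $m$, there is a lookup with $m$ levels and $h+5$ classes.*

PROOF. The further unknowns are $o$ and $p,s,s'\in\mathbb R^m$. There are $h+1$ classes of level 1, namely

$$\sum_{t=1}^mp_t=z\qquad\text{and}\qquad X_ap-o\mathbf 1-s-s'=0\quad(a\in[h]).$$

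For the address $(a,i,j)$, switch on the first of these and the class of $X_a$. Each of the remaining four classes has one equation for every $t\in[m]$:

| Equation | Level | Threshold | Active for |
|---|---|---|---|
| $p_t=0$ | $t$ | $j-1$ | $t<j$ |
| $p_t=0$ | $m+1-t$ | $m-j$ | $t>j$ |
| $s_t=0$ | $t$ | $i$ | $t\le i$ |
| $s'_t=0$ | $m+1-t$ | $m+1-i$ | $t\ge i$ |

For (L1), take $p=ze_j$ and $o=(X_a)_{i,j}z$. Assign the value $(X_a)_{t,j}z-o$ to $s_t$ when $t>i$ and to $s'_t$ when $t<i$. Set the other entries of $s$ and $s'$ to zero.

For (L2), we have $|p_t|\le\eta$ for $t\ne j$ and hence $|p_j-z|\le m\eta$. Thus $\|p-ze_j\|_1\le2m\eta$. Also $|s_i|,|s'_i|\le\eta$. The $i$-th equation in the class of $X_a$ now gives

$$|o-(X_a)_{i,j}z|\le(8Rm+3)\eta\le16m^2R\eta.\qquad□$$

PROOF OF THEOREM 4.1. We use Claim 4.3 in the general case and Claim 4.2 in the binary case. All lookups share the input $z$ and otherwise have disjoint unknowns.

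Let $h=\lfloor r/8\rfloor$, let $m$ be the largest power of two that is at most $k/20$, and put $N=hm^2$. Then $N=\Theta(rk^2)$, and $N\le Q$ by (2). Store $x$ in one lookup with parameters $(h,m)$ and $y$ in another. Call their outputs $o_x$ and $o_y$.

Next let $d=\lfloor\mu/32\rfloor$ and $h'=\lfloor r/(4d)\rfloor$. Put $m'=\lfloor k/(8d)\rfloor$ in the general case and $m'=1$ in the binary case, and let $B=h'm'^2$. For each $b\in[d]$, create a lookup with parameters $(h',m')$ and output $o_b$ that stores the numbers

$$\min(jB^{b-1},4R),\qquad 0\le j<B.$$

The closing equation is

$$o_x+o_y-\sum_{b=1}^do_b+2Rz=1.\tag{3}$$

*Size.* The number of unknowns is at most $1+8m+4dm'\le k$. We add unused unknowns to make it exactly $k$. In the general case the lookups have

$$2(h+5)+d(h'+5)\le r/2+5r/32+10$$

classes. In the binary case they have at most $r/2+8\log_2k$. Both numbers are at most $r-2$, and every class has at most $k$ equations. The free classes have $2hm$ equations in total, each with at most $m+3\le4m$ non-zero coefficients. Properties 1–4 follow.

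*Range.* We claim that $\Psi\le B^\mu$. We always have $h'\ge7r/\mu$, and in the general case $m'\ge k/\mu$. So $B\ge7M/\mu$, except possibly in the binary case with $r<k$. Outside that case the claim follows from (1). In that case $\Psi\le2^r\le B^\mu$. Since $d\ge\mu/64$, we get

$$B^d\ge\Psi^{1/64}\ge Q^{15}>4R.$$

*Settings.* Let $\tau=(e,f,\alpha)$. The integer $\alpha+2R$ lies in $[0,4R]$, so it has a base-$B$ expansion with $d$ digits. Every term of the expansion is at most $4R$, and hence is stored in the corresponding lookup. The setting for $\tau$ addresses these $d$ terms together with $x_e$ and $y_f$.

If all lookups are solved as in (L1), the left side of (3) equals $\ell_\tau(x,y)z$. This gives Property 5. By (L2), the error in Property 6 is at most

$$\eta+16R\eta\,(2m^2+dm'^2)\le\eta+R\eta\,(8m+4dm')^2\le k^2R\eta.\qquad□$$

## 5. HARDNESS

THEOREM 5.1. *Let $N$ be as in Theorem 4.1, and let $G$ have at most $(N-1)\log_3Q$ vertices. In time $Q^{O(L)}$ one can construct $n\times n$ integer matrices $A$ and $W\ge0$ such that:*

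- *$n=Q^{O(L)}$, and all entries have absolute value at most $n$;*
- *$W$ has at most $r$ distinct rows, and in the binary case its entries are 0 or 1;*
- *if $G$ is 3-colorable, some matrix of rank at most $k$ with entries bounded by $n$ has cost at most 4;*
- *otherwise $\mathrm{OPT}\ge Q^2$.*

**Construction.** Take $\mathcal T$ from Lemma 3.1 and the system from Theorem 4.1. We specify matrices $\bar A$ and $W$, row scales $g_i$, and column scales $g'_j$. We analyze the instance with entries $\bar A_{i,j}$ and *effective weights* $g_ig'_jW_{i,j}$, and remove the scales at the end.

Every row $i$ has an intended vector $u_i(x,y)\in\mathbb R^k$. There are four kinds of rows.

| Rows | Intended vector | Scale |
|---|---|---|
| one for each equation, of level $\lambda$ | its coefficient vector | $K^{12-8\lambda}$ |
| one *objective row* | the unit vector that reads $z$ | $2Q$ |
| $k$ *light rows* | $e_1,\dots,e_k$ | $K^{-2}$ |
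| $k$ *heavy rows* | $e_1,\dots,e_k$ | $K^6$ |

The rows of the free classes are called *free rows*. Let $U(x,y)$ be the matrix of intended vectors. There are three kinds of columns, and any entry of $\bar A$ not specified below is zero.

- *Pinning columns*, indexed by $c\in[k]$, have scale $K^{8L+1}$. If coordinate $c$ of $u_i$ is an entry of $x$ or $y$, the weight in row $i$ is 0. Otherwise the weight is 1, and the entry of $\bar A$ is that coordinate.
- *Norm columns*, also $k$ in number, have scale $K^{-4}Q^{-9}$. Their weights are 1 on the heavy and free rows and 0 elsewhere. On the heavy rows their entries form the identity matrix.
- *Test columns*, indexed by $\tau\in\mathcal T$, have scale 1. The entry in the row of the closing equation is 1. The weights are 1 on the objective and light rows and 0 on the heavy rows. On a class with threshold $\theta$ in the setting for $\tau$, the weight is 0 if $\theta=0$ and $K^{8(\theta-1)}$ otherwise.

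By Property 4, equations in the same class have the same row of $W$. The objective and light rows have the same row of $W$ as the closing equation, and the heavy rows contribute one more. So $W$ has at most $r$ distinct rows. If $L=1$, all its entries are 0 or 1. The instance has at most $K$ rows and at most $K$ columns.

The effective weights satisfy the following.

- (W1) In the pinning columns, every non-zero effective weight is at least $K^7$.
- (W2) In the norm columns, the effective weight is $Q^{-9}$ on the free rows and at least $K$ on the heavy rows.
- (W3) In a test column, an equation of level $\lambda$ has effective weight 0 or $K^{8(\theta-\lambda)+4}$. This is at least $K^4$ if the equation is active and at most $K^{-4}$ if it is not.

CLAIM 5.2. *If $G$ is 3-colorable, there is a solution of cost at most 4.*

PROOF. Take $x,y$ from Lemma 3.1 and put $U=U(x,y)$. Let $V$ be the identity on the pinning columns and again on the norm columns. On the test column $\tau$, let it be the solution from Property 5. Only four groups of entries incur any cost.

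- The free rows in the norm columns cost at most $Q^{-18}\cdot8N\cdot Q^{16}\le1$, by Property 4.
- The objective row in the test columns costs $4Q^2\sum_\tau\ell_\tau(x,y)^{-2}\le16/Q\le1$.
- The light rows in the test columns cost at most $K^{-4}\,|\mathcal T|\,k\,(8R)^2\le1$.
- An inactive equation has residual at most $k\cdot4R\cdot8R\le K^2$. There are at most $K^2$ such entries, so by (W3) they cost at most $K^2\cdot K^{-8}\cdot K^4\le1$. □

CLAIM 5.3. *If $G$ is not 3-colorable, every solution has cost at least $Q^2$.*

PROOF. Suppose that $U,V$ have cost less than $Q^2$. On any set of entries whose effective weights are at least $\omega$, the error $UV-\bar A$ then has Frobenius norm at most $Q/\omega$.

*Fixing the basis.* By (W1), the block of $UV$ on the light rows and pinning columns is within $QK^{-7}<1$ of the identity. So the pinning columns of $V$ form an invertible matrix. After a change of basis that preserves $UV$, we may assume that this matrix is the identity. Now $U$ equals the restriction of $UV$ to the pinning columns. Define $x$ and $y$ by reading $U$ at the positions of weight zero, which is possible by Property 3. Then

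$$\|U-U(x,y)\|_F\le QK^{-7}.\tag{4}$$

*Bounding $x$ and $y$.* Let $U'$ consist of the heavy rows of $U$, and let $V'$ consist of the norm columns of $V$. By (4) and (W2), both $U'$ and $U'V'$ are within $1/4$ of the identity in spectral norm. Hence the least singular value of $V'$ is at least $3/5$. Every free row satisfies $\|U^iV'\|\le Q^{10}$ by (W2), so $\|U^i\|\le2Q^{10}\le R$. Thus $x,y\in[-R,R]^N$.

*An expensive column.* By Lemma 3.1, some $\tau\in\mathcal T$ has $|\ell_\tau(x,y)|\le1/2$. Let $v$ be the corresponding column of $V$. The light rows of $U$ are within $1/2$ of the identity by (4), and their effective weight in this column is $K^{-2}$. So $\|v\|\le2QK^2\le K^3$. Using (4) again,

$$|U^iv-\langle u_i(x,y),v\rangle|\le QK^{-4}\quad\text{for every row } i.\tag{5}$$

By (5) and (W3), the vector $v$ satisfies all active equations up to error $\eta=2QK^{-4}$. Property 6 gives $|\ell_\tau(x,y)z-1|\le k^2R\eta\le1/2$, and so $|z|\ge1$. By (5), the entry of $UV$ in the objective row and column $\tau$ has absolute value greater than $1/2$. Its target is 0 and its effective weight is $2Q$. This entry alone costs more than $Q^2$, a contradiction. □

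PROOF OF THEOREM 5.1. Put $A_{i,j}=g_ig'_j\bar A_{i,j}$. Non-zero entries of $\bar A$ occur only in the pinning columns, in the heavy rows of the norm columns, and in the closing row of the test columns. At all of these positions $g_ig'_j$ is an integer, so $A$ is integral. By scaling, Claims 5.2 and 5.3 apply to $(A,W)$. The entries of $A$, of $W$, and of the rescaled solution from Claim 5.2 are bounded by $K^{O(L)}$. Pad the instance to a square whose size exceeds this bound. □

PROOF OF THEOREMS 1.2 AND 1.3. Theorem 5.1 accommodates $\Theta(rk^2\log\Psi)$ vertices. By (1), the quantity $rk^2\log\Psi$ grows by at most a constant factor in one step of a regime. Given a graph on $\nu$ vertices, find the first pair $(r,k)$ in the regime that accommodates it. This takes time $\mathrm{poly}(\nu)$, and $rk^2\log\Psi=\Theta(\nu)$.

Since $L\le k$ and $rk\to\infty$, both $n$ and the time of the reduction are at most

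$$\Psi^{O(k)}=2^{O(\nu/(rk))}=2^{o(\nu)}.$$

Also $4\Psi^{1/1000}+1\le12Q+1<Q^2$, so a $\Psi^{1/1000}$-approximation decides whether the graph is 3-colorable. If it could be computed in time $\Psi^{o(rk^2)}\mathrm{poly}(n)$, the total time would be $2^{o(\nu)}$, contrary to Assumption 1.1. □

REMARK 5.4. Before padding, replace every zero of $W$ by $\delta=K^{-cL}$, for a large integer constant $c$. No solution becomes cheaper, and the cost of the solution from Claim 5.2 rises by at most 1. Multiplying $W$ by $1/\delta$ restores integrality and leaves a gap of $Q^2/5$, which still suffices. All weights are now positive, and in the binary case they take two values.

## 6. A MATCHING ALGORITHM

We now prove Theorem 1.4. It suffices to obtain the factor $1+O(\varepsilon)$, and we may assume that $1/\varepsilon$ is an integer and $\Delta\ge3$. Discard the columns whose weights are all zero. Group the rows into $r$ classes by their weights. Let $w_a$ be the common row of weights in class $a$, and let $A^{(a)}$ and $U^{(a)}$ be the corresponding blocks of $A$ and $U$.

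**Reducing the Number of Variables.** Put $m=k+2k/\varepsilon$, and pad every class to at least $m$ rows. Let $B_a=A^{(a)}D_{w_a}$. Compute a rational matrix $Z_a$ with $m$ independent columns such that the orthogonal projector $\Pi_a$ onto their span satisfies

$$\|(I-\Pi_a)B_a\|^2\le2\sigma_{m+1}(B_a)^2,$$

where $\sigma_i$ denotes the $i$-th largest singular value. If $B_a$ has rank at most $m$, Gaussian elimination does this. Otherwise $\sigma_{m+1}(B_a)\ge2^{-\mathrm{poly}(n)}$, since $B_a$ is integral, and a singular value decomposition to polynomially many bits suffices.

We restrict $U$ to the form $U^{(a)}=Z_aY_a$ with $Y_a\in\mathbb R^{m\times k}$. The tuple $Y=(Y_a)_a$ has $l=rmk=O(rk^2/\varepsilon)$ entries. Let $F(Y)$ be the cost of this $U$ together with the best $V$.

LEMMA 6.1 (cf. [9, 8]). $\mathrm{OPT}\le\inf_YF(Y)\le(1+\varepsilon)\mathrm{OPT}$.

PROOF. The first inequality is immediate. For the second, fix any $V$, and let $P_a$ project onto the row space of $VD_{w_a}$. The least possible cost of class $a$ is $\|B_a(I-P_a)\|_F^2$, which is at least $(m-k)\sigma_{m+1}(B_a)^2$. The matrix $\Pi_aB_aP_a$ has the form $Z_aY_aVD_{w_a}$. This choice of $Y_a$ increases the cost of the class by

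$$\|(I-\Pi_a)B_aP_a\|_F^2\le2k\,\sigma_{m+1}(B_a)^2\le\varepsilon\|B_a(I-P_a)\|_F^2.\qquad□$$

**Reducing the Number of Denominators.** Let $q_j(Y)$ and $p_j(Y)$ be the Gram determinants of the columns of $D_{W_j}U$ and of $D_{W_j}[U,A_j]$, respectively. They are non-negative polynomials of degree at most $2k$. Wherever all $q_j$ are positive, $F=\sum_jp_j/q_j$.

Let $\beta$ range over the vectors in $\mathbb Z_{\ge0}^r$ with sum $k$. There are $\binom{r+k-1}{k}\le\Phi$ of them. Define $c_\beta(Y)$ as the sum of the squares of those $k\times k$ minors of $U$ that use $\beta_a$ rows from each class $a$. Since each $Z_a$ has rank at least $k$, no $c_\beta$ is identically zero. The Cauchy–Binet formula gives

$$q_j=\sum_\beta\omega_{j,\beta}\,c_\beta,\qquad\omega_{j,\beta}=\prod_{a:\,\beta_a>0}w_{a,j}^{2\beta_a}\in\{0,1,\dots,\Delta^{2k}\}.\tag{6}$$

Put $t_0=\lceil\log_{1+\varepsilon}(\Phi\Delta^{2k}/\varepsilon)\rceil$. Let $\mathcal P$ consist of the $c_\beta$ and of the polynomials $c_\beta-(1+\varepsilon)^{-t}c_{\beta'}$ for integers $0\le t\le t_0$, omitting those that vanish identically. A *cell* is a non-empty set obtained by prescribing a non-zero sign for every member of $\mathcal P$. The cells are open, their union is dense, and every $c_\beta$ is positive on them.

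LEMMA 6.2. *From the signs defining a cell, one can compute for each column $j$ an index $\beta(j)$ and a rational $\kappa_j\ge1$ such that, throughout the cell,*

$$\kappa_jc_{\beta(j)}\le q_j\le(1+2\varepsilon)\kappa_jc_{\beta(j)}.$$

PROOF. Consider only the indices $\beta$ with $\omega_{j,\beta}>0$. The signs determine the order of the $c_\beta$; let $c_{\beta(j)}$ be a largest one. They also determine the largest number $\xi_\beta$ in $\{0\}\cup\{(1+\varepsilon)^{-t}:0\le t\le t_0\}$ that does not exceed $c_\beta/c_{\beta(j)}$. Then

$$\xi_\beta\le c_\beta/c_{\beta(j)}\le(1+\varepsilon)\xi_\beta+(1+\varepsilon)^{-t_0}.$$

Put $\kappa_j=\sum_\beta\omega_{j,\beta}\xi_\beta$, which is at least 1 because $\xi_{\beta(j)}=1$. By (6) and the choice of $t_0$,

$$\kappa_j\le q_j/c_{\beta(j)}\le(1+\varepsilon)\kappa_j+\varepsilon\le(1+2\varepsilon)\kappa_j.\qquad□$$

**Optimization.** List the cells by Theorem 2.1(a). On a cell $S$ define

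$$F_S=\sum_j\frac{p_j}{\kappa_jc_{\beta(j)}},\qquad\text{so that}\qquad F\le F_S\le(1+2\varepsilon)F.$$

Let $\lambda^*=\min_S\inf_{Y\in S}F_S(Y)$. For fixed $V$ the cost is continuous in $Y$, so restricting $Y$ to a dense set does not change the infimum of $F$. By Lemma 6.1,

$$\mathrm{OPT}\le\lambda^*\le(1+2\varepsilon)(1+\varepsilon)\mathrm{OPT}.$$

After multiplication by $\prod_\beta c_\beta$, the condition $F_S(Y)<\lambda$ becomes a strict polynomial inequality in $(Y,\lambda)$ of degree at most $2k\Phi+1$. Adjoin the inequalities defining $S$ and project onto $\lambda$, using Theorem 2.1(c). The result is an open ray. Its endpoint is $\inf_SF_S$, which is therefore a root of one of the non-zero univariate polynomials in the description.

By root isolation we decide whether $\lambda^*=0$, in which case we output $\Lambda=0$. Otherwise we find a rational $\Lambda\in(\lambda^*,(1+\varepsilon)\lambda^*]$. Theorem 2.1(b) then gives a cell $S$ and a rational $Y\in S$ with $F_S(Y)<\Lambda$. This determines $U$, and least squares gives a rational $V$ of cost $F(Y)<\Lambda$.

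**Running Time.** We have $|\mathcal P|=O(\Phi^2t_0)$, the degrees are $O(k\Phi)$, and $r,k\le\Phi$. After clearing denominators, the coefficients have $\mathrm{poly}(n,\Phi,1/\varepsilon)$ bits. Expanding the polynomials and processing all cells therefore takes time

$$(\Phi\ln\Delta/\varepsilon)^{O(l)}\,\mathrm{poly}(n).$$

For every positive integer $u$ we have $(\ln\Delta)^u\le u!\,\Delta$. We apply this with $u=O(l)\le(\Phi/\varepsilon)^{O(1)}$. Since $\Delta=\mathrm{poly}(n)$, the running time is $(\Phi/\varepsilon)^{O(rk^2/\varepsilon)}\mathrm{poly}(n)$.

Finally, suppose that all weights are 0 or 1. As observed in [17, Section 8.2], there are then at most $2^r$ distinct denominators $q_j$. We can run the optimization step on $F$ itself, over the dense open set where they are all positive, in time $(k2^r)^{O(l)}\mathrm{poly}(n)$. For $r\ge\log_2k$, the faster of the two algorithms takes time $(\Phi_0/\varepsilon)^{O(rk^2/\varepsilon)}\mathrm{poly}(n)$. This proves Theorem 1.4. □
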